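# Truthful Spectrum Auctions With Operation-Time Privacy: A Nearly Optimal Mechanism and the Price of Truthfulness

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spectrum auction should sell the interference budget of idle primary users (PUs) without revealing which of them are idle. Under differential privacy, it must then exceed the thresholds of some active PUs. We call their expected number the harm. For $N$ secondary users with additive values, divisible allocations and linear interference, we give an auction that is exactly truthful in expectation and keeps its allocation and payments $\varepsilon$-differentially private. It obtains a $1-3\alpha$ fraction of the non-private optimal welfare with harm $O(NL/(\alpha^2\varepsilon))$, where $L$ is a single logarithm. It only needs the solutions of two convex programs, which we treat as exact. For fixed $\alpha<1/3$, its harm is optimal in the worst case up to the factor $L$. We also show that truthfulness alone can force linear harm. With nonlinear protection rules, bids in $[1,H]$ and one operator owning all secondary users, there are networks in which a private rule is nearly optimal with harm $O(1/\varepsilon)$, while every truthful private auction that beats the trivial ratio $1/H$ by a prescribed constant has harm $\Omega(N/\varepsilon)$.**

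***Index Terms*—Dynamic spectrum sharing, operation-time privacy, truthful auction, packing linear program, differential privacy.**

## I. Introduction

Dynamic spectrum sharing is valuable because PUs are often idle, and an idle PU needs no protection from secondary users (SUs). However, an allocation that exploits this tells the SUs when the PU operates. Dong, Gong, Ma and Guo [1] identified this leak in spectrum auctions. They asked for an auction that combines operation-time privacy, high social welfare and truthfulness.

Their scheme, PriDSS, enforces the threshold of every PU, whether active or not. It therefore never sells an idle PU's budget. Section IV shows that this is forced: a differentially private auction that never harms an active PU must always protect the idle ones too. The real question is how many active PUs must be harmed to compete with the optimum for the *actual* activity pattern, and whether truthfulness raises that number.

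Our first contribution is an auction, PriRange, for linear interference and divisible allocations. It achieves the following objectives together.

- *Differential operation-time privacy:* The allocation and all payments are $\varepsilon$-differentially private (Theorem 1).
- *Approximate social welfare maximization:* The expected welfare is at least $1-3\alpha$ times the non-private optimum, with harm $O(NL/(\alpha^2\varepsilon))$ for a logarithm $L$ (Theorem 2). Any constant ratio requires harm $\Omega(N/\varepsilon)$ in the worst case.
- *Truthfulness:* Honest bidding maximizes expected utility exactly, even for an operator that owns many SUs (Theorem 3).

The result extends to on/off allocations when each SU causes little interference (Corollary 1). The harm bound is informative when there are many more than $N/\varepsilon$ PUs, as when a few base stations are surrounded by many protected receivers.

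Our second contribution concerns general downward-closed protection rules and a single operator that owns all SUs. Here truthfulness can raise the necessary harm from $O(1/\varepsilon)$ to $\Theta(N/\varepsilon)$. Below that level, a truthful auction does essentially no better than one that ignores the bids (Theorem 4).

Section II reviews earlier work, and Section III gives the model. Section IV formulates the problem. Sections V and VI present and analyze PriRange. Section VII proves the separation, and Section VIII concludes.

## II. Related Works

**Privacy of PUs.** Bahrak *et al.* [2] proposed obfuscation of operation times, and Clark and Psounis [3] studied inference from repeated assignments. Salama *et al.* [4] examined the tradeoff among location privacy, interference and utility. Our privacy notion is that of [1].

**Private constraints.** Hsu *et al.* [5] introduced linear programs in which each constraint is private. For general programs in $N$ variables, a sequence of efficient $(\varepsilon,\delta)$-private solvers [6]–[8] has reduced the number of violated constraints to $\widetilde O(N^2/\varepsilon)$. For packing programs, the best efficient dimension-dependent bound we know is $\widetilde O(N^{1.5}/(\alpha^{3.5}\varepsilon))$, due to Ene *et al.* [9], who also give instance-dependent bounds. These solvers do not address incentives. Lower bounds linear in $N$ appear in [6], [10].

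**Privacy and truthfulness.** Huang and Kannan [12] showed that the exponential mechanism [11] is truthful with suitable payments, although it is not efficient in general. In their multi-item auction, truthfulness adds no cost to privacy. Other lower bounds for truthful mechanisms [13], [14] restrict queries to a black-box algorithm. Our lower bound allows full knowledge of the network and unlimited computation.

**Borrowed tools.** We use objective perturbation [15], optimization over a bid-independent range [16], and the single-call payments of Wilkens and Sivan [18], which build on [17]. Our rescaling is a private version of the proportionally fair point [19], known in convex geometry through Lozanovskii's factorization [20]. The separation uses the envelope theorem [21], a Johnson-type list-size argument, and resampling in the spirit of fingerprinting [22].

Compared with [9], PriRange lowers the exponent of $N$ from $1.5$ to the optimal $1$, removes $\delta$, and adds exact truthfulness. The main new step is to perturb the *boundary of the auction's range*. This makes an exact optimizer private without any knowledge of the bids, even their scale.

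## III. System and Adversary Model

### A. System Model

A trusted administrator allocates one timeslot among $N$ SUs. There are $M\ge2$ PUs, and $S\subseteq[M]$ is the set of active ones. An allocation is a vector $x\in[0,1]^N$, where $x_n$ is the fraction of its request that SU $n$ receives. A winner set is an allocation in $\{0,1\}^N$.

PU $m$ tolerates the allocations in a nonempty downward-closed set $F_m$. The network is *linear* if
$$F_m=\{x:a_m\cdot x\le1\}$$
for nonzero vectors $a_m\ge0$. This is the interference model of [1], where $a_{mn}$ is the interference from SU $n$ divided by the threshold of PU $m$.

The SUs are partitioned among risk-neutral operators, and ownership is known. SU $n$ has value $v_n\ge0$ per unit. An operator's utility is the sum of $v_nx_n$ over its SUs, minus its payment. In [1], each operator owns one SU.

### B. Adversary Model

The adversary knows the network, chooses all bids, and sees the allocation and all payments. It may know the status of every PU but one. It does not see the administrator's random noise.

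## IV. Secondary Users Selection Problem

### A. Problem Formulation

Define
$$h_S(x)=|\{m\in S:x\notin F_m\}|,\qquad \mathrm{OPT}(S,v)=\sup\{v\cdot x:h_S(x)=0\}.$$
A *rule* maps $(S,v)$ measurably to a random allocation $x$. A *mechanism* also sets payments.

*Definition 1:* A rule has *ratio* $\rho$ and *harm* $k$ if, for all $S$ and $v$,
$$\mathbb E[v\cdot x]\ge\rho\,\mathrm{OPT}(S,v),\qquad \mathbb E[h_S(x)]\le k.$$

*Definition 2:* An output is *$(\varepsilon,\delta)$-private* if $\Pr_S[E]\le e^\varepsilon\Pr_{S'}[E]+\delta$ for all bids, all events $E$, and all $S,S'$ that differ in one PU. It is *$\varepsilon$-private* if $\delta=0$. Throughout, $0<\varepsilon\le1$.

*Definition 3:* A mechanism is *truthful* if, for every $S$ and all bids of the others, each operator maximizes its expected utility by reporting its true values.

### B. Some Harm Is Unavoidable

The following standard argument sets our target.

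*Proposition 1:* An $\varepsilon$-private rule with harm $0$ almost surely respects all $M$ PUs, whatever $S$ is. Moreover, for every $N$ and $\rho\in(0,1]$, there is a linear network in which every $\varepsilon$-private rule with ratio $\rho$ has harm at least $\rho N/(60\varepsilon)$.

*Proof:* An event of probability zero under $S=[M]$ has probability zero under every $S$. This proves the first claim.

For the second, give each SU $n$ a group of $r=\lceil1/\varepsilon\rceil$ PUs that require $x_n\le\rho/4$. Activate each group independently with probability $1/2$, and let $v=\mathbf 1$. Then $\mathbb E\,\mathrm{OPT}\ge N/2$, so
$$\sum_n\Pr[x_n>\rho/4]\ge\rho N/4.$$
Since $r\varepsilon\le2$, conditioning on group $n$ being active lowers the $n$th probability by a factor of at most $e^2$. The harm is therefore at least $r\rho N/(8e^2)$. ∎

## V. Truthful Selection With Differential Operation-Time Privacy

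### A. Background

We use the following facts from [23]. Privacy survives post-processing, and privacy parameters add under adaptive composition. Changing $j$ PUs gives parameters $(j\varepsilon,je^{j\varepsilon}\delta)$. If one PU changes each score by at most $1$, then choosing an item with probability proportional to $e^{-\varepsilon\cdot\mathrm{score}/2}$ is $\varepsilon$-private.

Write $\mathrm{lap}(\xi)\propto e^{-\|\xi\|_1}$ for the density of independent standard Laplace variables. Let $\varphi$ be the convex $C^2$ function that vanishes on $(-\infty,0]$, with $\varphi'(t)=3t^2-2t^3$ on $[0,1]$ and $\varphi'=1$ on $[1,\infty)$. Then
$$0\le\varphi'\le1,\quad 0\le\varphi''\le2,\quad \varphi(1)=\tfrac12,\quad 0\le t\varphi'(t)-\varphi(t)\le\tfrac12. \tag{1}$$

### B. The PriRange Auction

Fix a linear network and $\alpha\in(0,1)$. Set
$$\Lambda=\max\{1,\max_m\|a_m\|_1\},\qquad L=\ln\frac{4NM\Lambda}{\alpha},\qquad \lambda=\frac{\varepsilon\alpha^2}{13}.$$

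The auction first finds a unit $z_n$ for each SU. In these units, almost every active constraint has coefficient sum $O(1)$, and every harmless allocation has total size $O(N)$. With $e^y$ taken coordinatewise, define
$$f_S(y)=\sum_n\Big(\frac{y_n^2}{2}+e^{y_n}-2Ly_n\Big)+\lambda\sum_{m\in S}\varphi\big(\ln(a_m\cdot e^y)\big).$$

Given $z$, write $x_n=z_nu_n$. On the domain $0\le u_n<1/z_n$, with $0\ln0=0$, define
$$g_S(u)=\sum_n\big(u_n\ln u_n+Lu_n-\ln(1-x_n)\big)+\lambda\sum_{m\in S:\ a_m\cdot z\le e}\varphi\Big(\frac{a_m\cdot x-1+\alpha}{\alpha}\Big).$$
Both functions are strictly convex.

**Algorithm 1: Constructing the range.**

1. Draw independent standard Laplace variables $\xi_1,\dots,\xi_N$, $\eta_1,\dots,\eta_N$ and $\zeta$.
2. Let $y$ minimize $f_S(y)-\xi\cdot y$. Set $z=e^y$ and $\tau=42NL+\zeta$.
3. If $\tau\le\min_u\{g_S(u)+\eta\cdot u\}$, set $\mathcal R=\{0\}$. Otherwise, set
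$$\mathcal R=\{x:g_S(u)+\eta\cdot u\le\tau\}.$$

**Algorithm 2: Allocation and payments.**

1. Independently *mute* each operator with probability $\alpha$, replacing its bids by zero. Call the resulting bid vector $\hat v$.
2. Output the maximizer $x$ of $\hat v\cdot x$ over $\mathcal R$. If $\hat v=0$, output $0$.
3. Let $W_{-i}(x)$ be the sum of $\hat v_nx_n$ over the SUs not owned by operator $i$. Charge $i$ the amount $\frac{1-\alpha}{\alpha}W_{-i}(x)$ if it is muted, and $-W_{-i}(x)$ otherwise.

The range $\mathcal R$ is never published. The computation consists of two explicit convex programs in $N$ variables, the second with a strict-feasibility test. As is usual for objective perturbation, we treat the noise and the solutions as exact. We do not analyze finite precision.

## VI. Performance Analysis

### A. Differential Operation-Time Privacy

*Theorem 1:* In every linear network, the allocation and payments of PriRange are together $\varepsilon$-private.

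*Proof:* Let $S'=S\cup\{m\}$ with $m\notin S$.

*Step 1: The units.* Since $\nabla^2f_S\succeq I$, the map $\nabla f_S$ is a diffeomorphism of $\mathbb R^N$. Hence $y$ has density
$$\mathrm{lap}(\nabla f_S(y))\,\det\nabla^2f_S(y).$$
Let $s$ be the probability vector with $s_n=a_{mn}e^{y_n}/(a_m\cdot e^y)$. The gradient of $f_{S'}-f_S$ is $\lambda\varphi's$, whose $\ell_1$ norm is at most $\lambda$. Its Hessian is
$$\lambda\varphi'\,(\mathrm{diag}(s)-ss^\top)+\lambda\varphi''\,ss^\top,$$
which is positive semidefinite with trace at most $2\lambda$. As $\nabla^2f_S\succeq I$, the determinant changes by a factor in $[1,e^{2\lambda}]$. Thus $z$ is $3\lambda$-private.

Now fix $z$ and the muting. We may assume that $\hat v\ne0$ and $a_m\cdot z\le e$, since otherwise PU $m$ has no further effect. Put $\tilde a_n=a_{mn}z_n$ and $\tilde v_n=\hat v_nz_n$. Then $\|\tilde a\|_1\le e$, and
$$\Delta(u):=g_{S'}(u)-g_S(u)=\lambda\varphi(t),\qquad t=\frac{\tilde a\cdot u-1+\alpha}{\alpha}.$$

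*Step 2: The degenerate case.* Let $G_S(\eta)=\min_u\{g_S(u)+\eta\cdot u\}$. Since $0\le\Delta(u)\le(\lambda/\alpha)\tilde a\cdot u$,
$$G_S(\eta)\le G_{S'}(\eta)\le G_S(\eta+(\lambda/\alpha)\tilde a).$$
Shifting $\eta$ shows that $\Pr[\tau\le G_S(\eta)]$ and $\Pr[\tau\le G_{S'}(\eta)]$ differ by a factor of at most $\exp(e\lambda/\alpha)$.

*Step 3: The density of the optimizer.* Suppose $\tau>G_S(\eta)$. The range is compact and Slater's condition holds, so an optimizer and a Lagrange multiplier exist. The multiplier is positive, because $\tilde v\cdot u$ has no maximum on the half-open domain. The optimizer is therefore unique and makes the constraint tight. It lies in $\Omega=\prod_n(0,1/z_n)$, because $u_n\ln u_n$ has slope $-\infty$ at zero.

With $\mu$ the reciprocal of the multiplier, we have
$$\eta=\mu\tilde v-\nabla g_S(u),\qquad \tau=g_S(u)+\eta\cdot u. \tag{2}$$
Conversely, any $(u,\mu)\in\Omega\times(0,\infty)$ defines through (2) a pair with $\tau>G_S(\eta)$ for which $u$ is optimal. So (2) is a $C^1$ bijection onto the nondegenerate pairs, and its domain does not depend on $S$.

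Differentiating gives
$$d\eta=\tilde v\,d\mu-\nabla^2g_S\,du,\qquad d\tau=\mu\tilde v\cdot du+u\cdot d\eta.$$
Let the columns of $Q$ be an orthonormal basis of $\tilde v^\perp$. A row operation removes $u\cdot d\eta$, so the absolute Jacobian is
$$\left|\det\begin{pmatrix}-\nabla^2g_S&\tilde v\\ \mu\tilde v^\top&0\end{pmatrix}\right|=\mu\|\tilde v\|_2^2\,\det(Q^\top\nabla^2g_S\,Q). \tag{3}$$
The density of $(u,\mu)$ is (3) multiplied by $\mathrm{lap}(\eta,\tau-42NL)$.

*Step 4: Comparing densities.* Fix $(u,\mu)$ and replace $S$ by $S'$. By (2), $\eta$ moves by $-\nabla\Delta$, whose $\ell_1$ norm is at most $e\lambda/\alpha$. The value $\tau$ moves by $\Delta-u\cdot\nabla\Delta$. Although $\Delta$ itself may be large, (1) gives
$$|\Delta-u\cdot\nabla\Delta|=\lambda\Big(t\varphi'(t)-\varphi(t)+\frac{1-\alpha}{\alpha}\varphi'(t)\Big)\le\frac\lambda\alpha.$$

The Hessian gains $(\lambda/\alpha^2)\varphi''(t)\tilde a\tilde a^\top$, which vanishes unless $\tilde a\cdot u<1$. Also,
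$$Q(Q^\top\nabla^2g_S\,Q)^{-1}Q^\top\preceq(\nabla^2g_S)^{-1}\preceq\mathrm{diag}(u).$$
When $\tilde a\cdot u<1$, we have $\sum_n\tilde a_n^2u_n\le e$. By the matrix determinant lemma, (3) changes by a factor in $[1,1+2e\lambda/\alpha^2]$.

The log-ratio of the densities is thus at most $(3e+1)\lambda/\alpha^2\le10\lambda/\alpha^2$ in absolute value. This also covers Step 2. Adding Step 1 gives at most $13\lambda/\alpha^2=\varepsilon$. The payments are computed from $x$, the bids and the muting, so they cost no further privacy. ∎

### B. Approximate Social Welfare Maximization

Call the noise *good* if all $2N+1$ Laplace variables lie in $[-L,L]$. This fails with probability at most $(2N+1)e^{-L}\le\alpha/M$.

*Lemma 1:* If the noise is good, at most $4NL/\lambda$ active PUs have $a_m\cdot z>e$. Moreover, every $x$ with $h_S(x)=0$ satisfies $\sum_nx_n/z_n\le10N$.

*Proof:* Let $\omega_m=\lambda\varphi'(\ln(a_m\cdot z))$. This is zero if $a_m\cdot z\le1$ and equals $\lambda$ if $a_m\cdot z\ge e$. Optimality of $y$ says that
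$$c_n:=z_n+\sum_{m\in S}\omega_m\frac{a_{mn}z_n}{a_m\cdot z}=2L+\xi_n-y_n.$$
If $y_n\le L/2$, the right side is at least $L/2$. Otherwise $c_n\ge z_n\ge y_n>L/2$. So $c_n\ge L/2\ge1/2$ in both cases.

Since $c_n\le2M\Lambda z_n$, we get $-y_n\le\ln(4M\Lambda)\le L$. Hence $c_n\le4L$. Summing over $n$ gives $\sum_m\omega_m\le4NL$, which proves the first claim.

If $h_S(x)=0$, then
$$\frac L2\sum_n\frac{x_n}{z_n}\le\sum_n\frac{c_nx_n}{z_n}=\sum_nx_n+\sum_{m\in S}\omega_m\frac{a_m\cdot x}{a_m\cdot z}\le N+4NL\le5NL.$$
This proves the second claim. ∎

*Theorem 2:* In every linear network, PriRange has ratio $1-3\alpha$ and harm at most $1200\,NL/(\alpha^2\varepsilon)$.

*Proof:* Suppose the noise is good. Let $x^*$ be optimal, and let $u$ correspond to $(1-\alpha)x^*$. All PU terms of $g_S(u)$ vanish. By Lemma 1, $\sum_nu_n\le10N$, so each $u_n\le e^{2L}$. Therefore
$$g_S(u)+\eta\cdot u\le4L\cdot10N+N\ln(1/\alpha)\le41NL\le\tau.$$
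Since $g_S(0)=0<\tau$, the range is nondegenerate and contains $(1-\alpha)x^*$. The muting is independent of the range and $\mathbb E\hat v=(1-\alpha)v$. The expected welfare is thus at least $(1-\alpha)^3\,\mathrm{OPT}$.

Now take any $x\in\mathcal R$. Each PU that appears in $g_S$ and has $a_m\cdot x>1$ contributes at least $\lambda/2$. The non-PU terms of $g_S(u)+\eta\cdot u$ sum to at least $-N$, because $u_n\ln u_n\ge-1$ and $L+\eta_n\ge0$. As $\tau\le43NL$, there are at most $88NL/\lambda$ such PUs.

Adding the PUs omitted from $g_S$ gives
$$h_S(x)\le92NL/\lambda=1196\,NL/(\alpha^2\varepsilon).$$
Bad noise adds at most $M\cdot\alpha/M\le1$ to the expectation. ∎

### C. Truthfulness

*Theorem 3:* PriRange is truthful for every ownership partition. An honest operator has nonnegative expected utility and nonnegative expected payment.

*Proof:* The range does not depend on the bids. Fix it, and fix the muting of all operators other than $i$. Let $V_i(x)$ be the true value of $x$ to operator $i$.

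If $i$ is muted, its report has no effect. Otherwise, its utility is $V_i(x)+W_{-i}(x)$, which an honest report maximizes over $\mathcal R\cup\{0\}$. Its expected utility is then at least
$$(1-\alpha)\Big(\max_{\mathcal R}(V_i+W_{-i})-\max_{\mathcal R}W_{-i}\Big)\ge0.$$
If $x$ is the outcome when $i$ is not muted, its expected payment is $(1-\alpha)(\max_{\mathcal R}W_{-i}-W_{-i}(x))\ge0$. ∎

These guarantees hold in expectation only. A realized payment can be negative or can exceed the value received.

*Corollary 1:* If every $a_{mn}\le\alpha^2/(2\ln M)$, there is a truthful $\varepsilon$-private auction that outputs a winner set, with ratio $1-4\alpha$ and harm $O(NL/(\alpha^2\varepsilon))$.

*Proof:* Run PriRange, admit each SU independently with probability $(1-\alpha)x_n$, and multiply the payments by $1-\alpha$. This is post-processing, and it scales expected utilities and welfare by $1-\alpha$. If $a_m\cdot x\le1$, Bernstein's inequality shows that PU $m$ is harmed with probability at most $\exp(-\alpha^2/(2\max_na_{mn}))\le1/M$. So the harm grows by at most $1$. ∎

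## VII. The Price of Truthfulness

Over worst-case linear networks, Proposition 1 and Theorems 1–3 show that truthfulness costs at most a logarithmic factor in harm. We now show that it can cost a factor of order $N$ on a particular nonlinear network. Symbols introduced in this section are local to it.

*Theorem 4:* Let $H>1$ and $\alpha\in(0,1/2)$. Let $q\ge\max\{16,2H\}$ be an integer, and put $B=q\lceil8H^2/\alpha^2\rceil$. Let bids range over $[1,H]^N$, and let one operator own all SUs. For infinitely many $N$, there is a network with downward-closed tolerance sets such that:

(a) Some $\varepsilon$-private rule has ratio $1-2\alpha$ and harm $O((\ln B)/\varepsilon)$.

(b) Every truthful mechanism with an $\varepsilon$-private allocation and ratio greater than $1/H+11/\sqrt q$ has harm at least $B^{-O(1)}N/\varepsilon$.

There is also an infinite family with at most $N/\varepsilon$ PUs in which (a) holds, and (b) holds for $(\varepsilon,\delta)$-private allocations with $\delta\le\varepsilon/\sqrt N$, with the lower bound $B^{-O(1)}\sqrt{N/\ln N}/\varepsilon$.

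In our networks, a bid singles out a few candidate allocations, and a private rule only needs to choose among them. A truthful mechanism must do more, because its expected allocation is the gradient of the operator's utility. That gradient points toward the active PUs.

### A. The Networks

Let $r=\lceil1/\varepsilon\rceil$, let $\ell\ge1$ be an integer, and put $n=\ell r$. Arrange $d=RD$ coordinates in $R$ rows of length $D$. A *marking* $i=(i_1,\dots,i_R)$ selects one coordinate in each row. Every PU has a probability vector $p\in\mathbb R^d$ with $\|p\|_2=\kappa$.

- *Network I, for $\delta=0$.* Take $R=\ell B^8$ and $D=B^9$. Each marking $i$ has a set $S(i)$ of $n$ PUs whose vector is uniform on the marked coordinates. Here $\kappa=R^{-1/2}$.
- *Network II.* Take $R=\ell$ and $D=\ell B^9$. Each coordinate has $r$ PUs whose vector is that coordinate's unit vector. Let $S(i)$ consist of the $n$ PUs of the marked coordinates. Here $\kappa=1$.

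Put
$$\sigma=\kappa B^2,\qquad J=\lceil B^2d\ln(7\sigma B\sqrt d)\rceil,\qquad K=BJ.$$
The SUs are the pairs $(j,s)$ with $j\in[J]$ and $s\in\{0,1/B,\dots,q-1/B\}$, so $N=qK$. In Network I, $N\le\ell B^{O(1)}$. In Network II, $N\le\ell^2B^{O(1)}\ln N$ and $M=rd\le N/\varepsilon$. Note that $B\ge8q\ge128$.

For an *address* $w\in[0,1]^d$ and $c\in\mathbb Z_q$, define
$$T(w,c)=\{(j,s):s-\gamma_j\cdot w-c\in[0,1)\bmod q\},$$
where the vectors $\gamma_j\in\mathbb R^d$ are chosen below. For each $w$, these $q$ sets have size $K$ and partition the SUs.

A PU with vector $p$ tolerates $x$ if there is a *witness* $(w,c)$ with
$$\mathrm{supp}(x)\subseteq T(w,c),\qquad \|x\|_1\le K\,p\cdot w.$$
Call two addresses *close* if $\kappa\|w-w'\|_2<1/B$, and *far* otherwise. Between close addresses, $K\,p\cdot w$ changes by less than $J$.

*Lemma 2:* The vectors $\gamma_j$ can be chosen so that
$$\Big\|\sum_j\beta_j\gamma_j\Big\|_2\le3\sigma J\max_j|\beta_j|\quad\text{for all }\beta\in\mathbb R^J, \tag{4}$$
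and, for all far $w,w'$ and all $c,c'$,
$$|T(w,c)\cap T(w',c')|\le\Big(\frac1q+\frac4B\Big)K\le\frac{3K}{2q}. \tag{5}$$

*Proof:* Draw the $\gamma_j$ independently from $\mathcal N(0,\sigma^2I)$. A standard Gaussian $J\times d$ matrix has norm at most $\sqrt J+\sqrt d+t$ except with probability $e^{-t^2/2}$ [24]. Since $J\ge d$, our matrix has norm at most $3\sigma\sqrt J$ with probability greater than $1/2$. This gives (4), and also
$$\frac1J\sum_j|\gamma_j\cdot z|\le3\sigma\|z\|_2\quad\text{for all }z. \tag{6}$$

Let $\chi(t)=\max\{0,1-\mathrm{dist}(t,q\mathbb Z)\}$. Two unit arcs at offset $t$ share at most $B\chi(t)+1$ grid points. It therefore suffices to prove
$$\frac1J\sum_j\chi(\gamma_j\cdot z+c)\le\frac1q+\frac3B$$
for all $c\in\mathbb Z_q$ and all $z$ with $B/\sigma\le\|z\|_2\le\sqrt d$.

For such $z$, the variable $\gamma_j\cdot z$ has a unimodal density bounded by $1/B$. Comparing a sum with an integral, its density modulo $q$ is at most $1/q+1/B$. So each summand has mean at most $1/q+1/B$.

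Take a $1/(3\sigma B)$-net of these $z$, of size at most $(7\sigma B\sqrt d)^d$. By Hoeffding's inequality, the average is at most $1/q+2/B$ for all net points and all $c$, except with probability
$$q(7\sigma B\sqrt d)^de^{-2J/B^2}<1/2.$$
Since $\chi$ is $1$-Lipschitz, (6) extends the bound to every $z$ at a further cost of $1/B$. ∎

### B. A Private Rule Without Truthfulness

*Proof of Theorem 4(a):* Write $v(W)$ for the total bid of a set $W$. Call $(w,c)$ *promising* if $v(T(w,c))\ge\|v\|_1/q+\alpha K$.

Consider $k$ promising pairs with pairwise far addresses, and their vectors $\mathbf 1_{T(w,c)}-\mathbf 1/q$. Each has squared norm at most $K$ and inner product at least $\alpha K$ with $v$. By (5), their pairwise inner products are at most $4K/B$. Cauchy–Schwarz gives
$$(k\alpha K)^2\le H^2qK\,(kK+4k^2K/B).$$
As $B\ge8H^2q/\alpha^2$, it follows that $k\le2H^2q/\alpha^2\le B/4$.

Build a list from the bids alone. For each $t\in\{J,2J,\dots,BJ\}$, repeat the following while possible:

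1. Among promising pairs whose address is far from those already chosen for this $t$, choose one whose best $t$ SUs have the largest total bid.
2. Add its best $\max\{t-3J,0\}$ SUs to the list as one set.

Also add the full set of SUs and the $q$ sets $T(\mathbf 1,c)$. The list has at most $B^2$ sets.

Every PU tolerates each $T(\mathbf 1,c)$, and one of these sets has value at least $\|v\|_1/q\ge K$. In particular, $\mathrm{OPT}\ge K$. We claim that, for every $S$ and every harmless $x$, the list contains a harmless set of value at least $v\cdot x-\alpha K$.

This is clear if $S=\emptyset$ or $v\cdot x<\|v\|_1/q+\alpha K$. Otherwise, choose a witness $(w_m,c_m)$ for each $m\in S$. All of them are promising. Their sets share at least $\|x\|_1\ge K/H\ge2K/q$ SUs, so by (5) their addresses are pairwise close.

Round $\|x\|_1$ up to a multiple $t$ of $J$, and fix $m_0\in S$. Let $(w,c)$ be the first pair chosen for $t$ whose address is close to $w_{m_0}$. It exists because the procedure stops only when no eligible pair remains. When it was chosen, $(w_{m_0},c_{m_0})$ was still eligible. So the best $t$ SUs of $T(w,c)$ have value at least $v\cdot x$. For every $m\in S$,
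$$K\,p_m\cdot w\ge K\,p_m\cdot w_m-2J\ge t-3J.$$
The listed set is therefore harmless, and it loses at most $3HJ\le\alpha K$ in value. This proves the claim.

Sort the list as $W_1,W_2,\dots$ by decreasing value. With $\tau=(2/\varepsilon)\ln(B^2/\alpha)$, give $W_k$ the score
$$\max\Big\{0,\ h_S(W_k)-\tau,\ \max_{j<k}\big(\tau-h_S(W_j)\big)\Big\}.$$
Select a set with probability proportional to $e^{-\varepsilon\cdot\mathrm{score}/2}$. This is $\varepsilon$-private.

The first set with $h_S\le\tau$ has score zero. Hence the selected score is at least $\tau+s$ with probability at most $\alpha e^{-\varepsilon s/2}$, for every $s\ge0$. A set with score below $\tau$ has no harmless predecessor, so its value is at least $(1-\alpha)\mathrm{OPT}$. The ratio is thus at least $(1-\alpha)^2$. Finally, $h_S(W_k)\le\tau+\mathrm{score}$, so the harm is at most $2\tau+2/\varepsilon$. ∎

### C. The Lower Bound for Truthful Mechanisms

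*Proof of Theorem 4(b):* Suppose a truthful private mechanism has ratio $\rho$ and harm at most $n/q^2$. We show that $\rho\le1/H+11/\sqrt q$. Since $n\ge\ell/\varepsilon$, the sizes computed above then give both lower bounds.

Let $U_S(v)$ be the operator's expected utility and $\bar x_S(v)$ its expected allocation. Truthfulness gives
$$(v'-v)\cdot\bar x_S(v)\le U_S(v')-U_S(v)\le(v'-v)\cdot\bar x_S(v'). \tag{7}$$
Thus $U_S$ is nondecreasing and Lipschitz. Along a smooth curve of bids, its derivative is almost everywhere $\dot v\cdot\bar x_S(v)$.

*Step 1: A path of bids.* Let $\psi$ be a $q$-periodic $C^1$ function equal to $1$ on $[0,1]$ and to $0$ on $[2,q-1]$. Take it monotone on the two intervals between, with $|\psi'|\le2$. Define
$$b_{j,s}(w)=\psi(s-\gamma_j\cdot w).$$
Then $b(w)$ equals $1$ on $T(w,0)$ and vanishes outside $T(w,-1)\cup T(w,0)\cup T(w,1)$.

Choose a uniform marking $i$, and let $S=S(i)$. Draw the coordinates of $w^0$ independently, uniform on $[0,1/q]$ if marked and on $[0,1]$ otherwise. For $0\le a\le1-1/q$, obtain $w^a$ by adding $a$ to the marked coordinates. Put
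$$\Phi(a)=\frac{\mathbb E\big[U_S(\mathbf 1+(H-1)b(w^a))-U_S(\mathbf 1)\big]}{H-1}.$$

*Step 2: The utility starts small.* At any bid, the output harms all $n$ active PUs with probability at most $1/q^2$. In that case we use $b(w^0)\cdot x\le3K$.

Otherwise, $x$ has a witness $(w',c)$ for some active PU. If $w'$ is close to $w^0$, then $\|x\|_1\le K/q+J\le2K/q$. If it is far, (5) gives $b(w^0)\cdot x\le5K/q$. By (7),
$$\Phi(0)\le5K/q+3K/q^2\le6K/q.$$

*Step 3: Privacy keeps it small.* Fix $a$, write $w=w^a$, and let $x$ be the output at the bid $\mathbf 1+(H-1)b(w)$. Let $Y\in\mathbb R^d$ be the gradient of $b(w)\cdot x$ in $w$, with $x$ held fixed. Each $\gamma_j$ has a coefficient of size at most $2B$ in $Y$, so (4) gives
$$\|Y\|_2\le\Gamma:=6\kappa B^2K.$$
By (7) and Fubini's theorem, $\Phi'(a)\le\mathbb EZ$ for almost every $a$, where $Z=\sum_{k=1}^R|Y_{k,i_k}|$.

Let $I_k$ be the set of coordinates in row $k$ whose value lies in $[a,a+1/q]$. Given $w$, the marks $i_k$ are independent and uniform on the sets $I_k$. Also, $|I_k|-1$ is binomial with parameters $D-1$ and $1/q$, so $\mathbb E[1/|I_k|]\le q/D$. Define
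$$\bar Z=\sum_k\frac1{|I_k|}\sum_{j\in I_k}|Y_{k,j}|.$$
Cauchy–Schwarz gives $\bar Z\le\Gamma(\sum_k1/|I_k|)^{1/2}$. Hence, in both networks,
$$\mathbb E\bar Z\le\Gamma\sqrt{Rq/D}=6B^2K\sqrt{q/B^9}\le3K/B^2.$$

*In Network I,* first run the mechanism on the same bid with no active PU. Then $x$ is independent of the marking given $w$. Hoeffding's lemma gives $\mathbb Ee^{s(Z-\bar Z)}\le e^{s^2\Gamma^2/8}$ for $s>0$. Returning to $S(i)$ multiplies this expectation by at most $e^{\varepsilon n}$. Jensen's inequality and the best choice of $s$ yield
$$\mathbb E[Z-\bar Z]\le\Gamma\sqrt{\varepsilon n/2}\le\Gamma\sqrt\ell=6K/B^2.$$

*In Network II,* resample one mark $i_k$ uniformly from $I_k$, keeping $w$ fixed. This changes at most $2r$ PUs and leaves the bid unchanged. The old and new markings are exchangeable given $w$, so group privacy gives
$$\mathbb E|Y_{k,i_k}|\le e^4\,\mathbb E\Big[\frac1{|I_k|}\sum_{j\in I_k}|Y_{k,j}|\Big]+2re^4\delta\Gamma.$$
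Since $N\ge4\ell^2B^9$ and $n\le2\ell/\varepsilon$, we have $\delta\le1/(nB^4)$. Summing over $k$ gives $\mathbb EZ\le15e^4K/B^2$.

As $B^2\ge1024q$, both networks satisfy $\mathbb EZ\le K/q$. Therefore
$$\Phi(1-1/q)\le7K/q. \tag{8}$$

*Step 4: Small utility forces small welfare.* Let $w=w^{1-1/q}$, $\nu=q^{-1/2}$ and $\theta=(1-\nu)(H-1)$. Let $x$ now be the output at the bid $\mathbf 1+\theta b(w)$. By (7) and monotonicity of $U_S$,
$$\Phi(1-1/q)\ge\nu\,\mathbb E[b(w)\cdot x].$$
So (8) gives $\mathbb E[b(w)\cdot x]\le7\nu K$. Moreover, $\|x\|_1\le K$ unless all active PUs are harmed. Hence $\mathbb E\|x\|_1\le K+N/q^2=(1+\nu^2)K$.

Every active PU tolerates $(1-\nu^2)\mathbf 1_{T(w,0)}$. Thus
$$\rho(1+\theta)(1-\nu^2)K\le(1+\nu^2)K+7\theta\nu K.$$
Using $1+\theta\ge(1-\nu)H$ and $\nu\le1/4$, we conclude that
$$\rho\le\frac{1+\nu^2}{(1-\nu)(1-\nu^2)H}+\frac{7\nu}{1-\nu^2}\le\frac1H+3\nu+8\nu.$$
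This is the required bound. ∎

### D. Both Thresholds Are Tight

Running the rule of part (a) on the bid $\mathbf 1$ and charging nothing is truthful. It has ratio $(1-2\alpha)/H$ and harm $O((\ln B)/\varepsilon)$. So the term $1/H$ cannot be lowered.

At the other extreme, choose a winner set $W$ with probability proportional to $\exp((q/\alpha)v(W)-\varepsilon h_S(W))$. Adding a PU multiplies each weight by a factor in $[e^{-\varepsilon},1]$, so the allocation is $\varepsilon$-private. The distribution maximizes its entropy plus the expected exponent, so it is truthful with the payments of [12]. Its entropy is at most $N=qK$. Comparison with the harmless set from part (a) gives ratio $1-2\alpha$ and harm at most $(qH/\alpha+1)N/\varepsilon$. Hence the order $N/\varepsilon$ in (b) is optimal for fixed $H$, $\alpha$ and $q$.

## VIII. Conclusion

For linear interference and divisible allocations, operation-time privacy, exact truthfulness and nearly optimal welfare can be obtained together from two convex programs. For a fixed welfare ratio, the harm is within one logarithm of the worst-case optimum. With general protection rules and one operator owning all SUs, truthfulness alone can raise the harm from $O(1/\varepsilon)$ to $\Theta(N/\varepsilon)$. We have not determined whether such a separation occurs in linear networks, or whether private payments for PriRange can be made individually rational in every realization.

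## References

[1] X. Dong, Y. Gong, J. Ma, and Y. Guo, "Protecting operation-time privacy of primary users in downlink cognitive two-tier networks," *IEEE Trans. Veh. Technol.*, vol. 67, no. 7, 2018.

[2] B. Bahrak *et al.*, "Protecting the primary users' operational privacy in spectrum sharing," in *Proc. IEEE DySPAN*, 2014.

[3] M. Clark and K. Psounis, "Can the privacy of primary networks in shared spectrum be protected?" in *Proc. IEEE INFOCOM*, 2016.

[4] A. M. Salama, M. Li, L. Lazos, Y. Xiao, and M. Krunz, "On the privacy and utility tradeoff in database-assisted dynamic spectrum access," in *Proc. IEEE DySPAN*, 2018.

[5] J. Hsu, A. Roth, T. Roughgarden, and J. Ullman, "Privately solving linear programs," in *Proc. ICALP*, 2014.

[6] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, and N. Tur, "On differentially private linear algebra," in *Proc. STOC*, 2025.

[7] A. Ene, H. L. Nguyen, T. D. Nguyen, and A. Vladu, "Solving linear programs with differential privacy," in *Proc. RANDOM*, 2025.

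[8] A. Ene *et al.*, "An improved rescaled perceptron algorithm for differentially private linear programming," arXiv:2612.27201, 2026.

[9] A. Ene, H. L. Nguyen, T. D. Nguyen, and A. Vladu, "Solving positive linear programs with differential privacy," arXiv:2604.26838, 2026.

[10] D. Chu and R. Zhang, "Row-private symmetric cone programming: Scale-efficient algorithm and lower bound," arXiv:2611.40177, 2026.

[11] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[12] Z. Huang and S. Kannan, "The exponential mechanism for social welfare: Private, truthful, and nearly optimal," in *Proc. FOCS*, 2012.

[13] S. Chawla, N. Immorlica, and B. Lucier, "On the limits of black-box reductions in mechanism design," in *Proc. STOC*, 2012.

[14] E. Gergatsouli, B. Lucier, and C. Tzamos, "The complexity of black-box mechanism design with priors," in *Proc. EC*, 2019.

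[15] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[16] N. Nisan and A. Ronen, "Computationally feasible VCG mechanisms," *J. Artif. Intell. Res.*, vol. 29, 2007.

[17] M. Babaioff, R. D. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," in *Proc. EC*, 2010.

[18] C. A. Wilkens and B. Sivan, "Single-call mechanisms," in *Proc. EC*, 2012.

[19] F. Kelly, "Charging and rate control for elastic traffic," *Eur. Trans. Telecommun.*, vol. 8, 1997.

[20] G. Ya. Lozanovskii, "On some Banach lattices," *Siberian Math. J.*, vol. 10, 1969.

[21] P. Milgrom and I. Segal, "Envelope theorems for arbitrary choice sets," *Econometrica*, vol. 70, 2002.

[22] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *Proc. STOC*, 2014.

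[23] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[24] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
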